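\documentclass[11pt]{article}
\usepackage{amsmath,amsthm,amssymb}
\usepackage[margin=2.5cm]{geometry}
\usepackage[ruled]{algorithm2e}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{definition}{Definition}
\newtheorem{remark}{Remark}
\newcommand{\R}{\mathbb{R}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\DeclareMathOperator{\conv}{conv}

\begin{document}
\title{The exact minimax error of feasible subgradient methods\\ with a linear optimization oracle}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We determine the exact worst-case error of the best deterministic feasible method for minimizing a Lipschitz convex function over a compact convex set accessed through $N\geq 2$ calls to a linear optimization oracle, in dimension at least $2N+1$. Feasible means that subgradients are requested only at points of the set, as in the subgradient method with feasible inexact projections of Aguiar, Ferreira and Prudente. The error is given by a scalar recursion in terms of the Lipschitz constant $G$, the diameter $D$ and a bound $R$ on the initial distance to a solution. For $R=D$ it lies between $GD(N+1)^{-1/4}$ and $1.03$ times this number. An explicit method using one subgradient per oracle call attains it, while the lower bound allows any number of subgradients. In sufficiently high dimension, randomization gains arbitrarily little. As a consequence, the dimension-free minimax regret of deterministic online learning with one oracle call per round is $(1+o(1))GDT^{3/4}$.
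\end{abstract}

\section{Introduction}

The projected subgradient method is a basic tool for minimizing a nondifferentiable convex function $f$ over a convex set $C$, and the projection is often its most expensive part. Aguiar, Ferreira and Prudente \cite{AFP} showed that the projection can be replaced by a feasible point satisfying a relative error criterion. Their \emph{Subgradient-InexP method} keeps the classical iteration-complexity bounds and never evaluates $f$ outside $C$. For compact $C$, they compute the inexact projections by the Frank--Wolfe algorithm, so that $C$ is accessed only through a linear optimization (LO) oracle. Their bounds count outer iterations. It is therefore natural to ask what accuracy can be obtained from a given total number of LO calls, by any choice of stepsizes, tolerances and inner solver, or by any other method that remains feasible.

The purpose of this paper is to answer this question exactly. Let $f$ be $G$-Lipschitz, let $C\subset\R^n$ have diameter at most $D$, and let the starting point be within distance $R\leq D$ of a solution. For $N\geq2$ and $n\geq 2N+1$, we prove that the smallest error that a deterministic feasible method can guarantee with $N$ LO calls is
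\begin{equation}\label{eq:value}
\varepsilon_N:=\frac{GD}{\sqrt{\Lambda}},\qquad \Lambda:=1+q_{\lfloor N/2\rfloor}+q_{\lceil N/2\rceil},
\end{equation}
where
\begin{equation}\label{eq:q}
q_k=\frac13\Big(q_{k-1}-1+2\sqrt{q_{k-1}^2+q_{k-1}+1}\Big),\qquad 2q_0=\Big(1-\frac{R^2}{D^2}\Big)\Lambda .
\end{equation}
In particular, $q_0=0$ when $R=D$. For fixed $G$, $R$ and $D$, the value satisfies
$$
\varepsilon_N=(1+o(1))\,G\left(\frac{R^2(2D^2-R^2)}{N}\right)^{1/4}.
$$
The upper bound holds in every dimension. It is attained by a method that takes a single Frank--Wolfe step after each subgradient step and stores a constant number of vectors. The lower bound places no limit on subgradient calls, memory or computation. Up to an arbitrarily small loss, it extends to randomized methods with any fixed budget of subgradients, in sufficiently high dimension. For comparison, the analysis of \cite{AFP} with suitable parameters gives the error $(2+o(1))G\sqrt{RD}\,N^{-1/4}$. Thus, for $R=D$, this guarantee can asymptotically be halved, and it cannot be improved further.

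Let us relate these results to the literature. With exact projections, the minimax error after $K$ subgradient steps is $GR/\sqrt{K+1}$ in high dimension \cite{DT16}, and \eqref{eq:value} is the counterpart of this formula for the LO oracle. Lan \cite{Lan} proved a lower bound of order $N^{-1/2}$ for LO-based methods. Thekumparampil et al.\ \cite{TJNO} attained that order by evaluating subgradients outside $C$, and observed that Frank--Wolfe projections give the order $N^{-1/4}$. In fixed dimension, much faster rates are possible \cite{Log}.

The closest work concerns online learning, where the loss changes in each of $T$ rounds. With one LO call per round, regret of order $T^{3/4}$ is attainable \cite{HK}, and Weibel et al.\ \cite{W25} obtained the bound $1.755\,GDT^{3/4}$. By averaging, this gives a feasible method with error $1.755\,GD(N+1)^{-1/4}$. Online lower bounds of matching order were proved in \cite{Agg,Sinha,W26}. The best constant among them is Sinha's $2^{-1/4}$ for deterministic learners. Sinha \cite{Sinha} asks how far the gap between the constants can be closed, and the computations in \cite{W26} suggest that the constant of the instance used there is about one. We show that the minimax constant for deterministic learners is one. Note that a lower bound for a single objective function implies an online lower bound, whereas the converse implication is not automatic.

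Several ideas are borrowed. Our hard set is a chain of vertices, with linear functions that vanish on an initial part of the chain and are constant on the rest. This structure is due to \cite{Sinha,W26}, and our chain is an exactly balanced version of the one in \cite{W26}. We hide it by a resisting oracle \cite{NY}, as in \cite{Sinha}, and by a random rotation \cite{WS}, as in \cite{W26}. The design of our method follows the principle of Drori and Taylor \cite{DT20} that the multipliers of a worst-case problem prescribe an algorithm; see also the numerical designs in \cite{W25}. Our main tool, Lemma~\ref{le:main}, is a potential inequality that becomes an equality on the balanced chain. This is what makes the two bounds agree for every $N\geq 2$.

Section~\ref{sec:not} fixes the oracle model and estimates $\varepsilon_N$. Section~\ref{sec:method} describes the method. The upper and lower bounds are proved in Section~\ref{sec:an}. Section~\ref{sec:cons} treats the Subgradient-InexP method and online learning, and Section~\ref{sec:concl} contains final remarks.

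\section{Notation and definitions}\label{sec:not}

Fix $G>0$, $0<R\leq D$ and an integer $N\geq2$. The norm is Euclidean. We consider the problem
$$
f^*:=\min\{f(x):~x\in C\},
$$
where $f:\R^n\to\R$ is convex and $G$-Lipschitz, and $C$ is compact and convex with diameter at most $D$. We assume that $C$ contains the starting point $x_0=0$ and that some solution $x_*$ satisfies $\|x_*-x_0\|\leq R$.

An \emph{instance} is such a problem together with two oracles. The \emph{first-order oracle} maps $x$ to $f(x)$ and an element of $\partial f(x)$. The \emph{LO oracle} maps $g\in\R^n$ to a minimizer of $\ip{g}{\cdot}$ over $C$. We write $s\in\partial_\epsilon f(x)$ if $f(y)\geq f(x)+\ip{s}{y-x}-\epsilon$ for all $y\in\R^n$. Every such $s$ satisfies $\|s\|\leq G$.

\begin{definition}
A method knows $n,N,G,R,D$ and receives all other information from the oracles. It makes finitely many first-order calls and at most $N$ LO calls, and returns a point $\bar x$. Its error is $f(\bar x)-f^*$. A deterministic method is \emph{feasible} if, on every instance, all its first-order queries and its output belong to $C$.
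\end{definition}

The equations \eqref{eq:value}--\eqref{eq:q} determine a unique $q_0\geq0$. Indeed, the map $q_{k-1}\mapsto q_k$ has derivative in $(0,1)$ on $[0,\infty)$. Hence $2q_0-(1-R^2/D^2)\Lambda$, as a function of $q_0$, is nonpositive at zero and has derivative at least $2R^2/D^2$. The next result collects the properties of the recursion that we need.

\begin{proposition}\label{pr:q}
For all $k\geq1$,
\begin{equation}\label{eq:inc}
q_k-q_{k-1}=\big(\sqrt{1+q_k}-\sqrt{q_k}\big)^2>0,\qquad (1+2q_k)^2\geq \tfrac89(2k+1).
\end{equation}
Moreover, for some $0\leq\varrho\leq\frac{9}{32}(1+\ln N)$,
\begin{equation}\label{eq:count}
N=\left(\frac{G^2R^2}{\varepsilon_N^2}-1\right)\left(\frac{G^2(2D^2-R^2)}{\varepsilon_N^2}+1\right)+\varrho .
\end{equation}
If $R=D$, then $1\leq (N+1)^{1/4}\varepsilon_N/(GD)\leq(9/8)^{1/4}<1.03$.
\end{proposition}

\begin{proof}
By \eqref{eq:q}, $q_k$ is the positive root of $4q(1+q)=(1+q+q_{k-1})^2$. Taking square roots gives the equality in \eqref{eq:inc}. Put $\Lambda_j:=1+q_{\lfloor j/2\rfloor}+q_{\lceil j/2\rceil}$. The same quadratic equation says that $\Lambda_{2k}^2-\Lambda_{2k-1}^2=1$. The numbers $\Lambda_{2k-2},\Lambda_{2k-1},\Lambda_{2k}$ form an arithmetic progression with difference $h_k:=q_k-q_{k-1}$. Therefore
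$$
h_k=\frac1{\Lambda_{2k}+\Lambda_{2k-1}},\qquad \Lambda_{2k-1}^2-\Lambda_{2k-2}^2=1-2h_k^2 .
$$
Since $q_k\geq q_1\geq1/3$, we have $h_k\leq1/3$. The increments of $\Lambda_j^2$ are thus alternately at least $7/9$ and equal to $1$. As $\Lambda_0\geq1$, it follows that $\Lambda_j^2\geq8(j+1)/9$ for all $j$. This completes \eqref{eq:inc} and gives $2h_k^2\leq 9/(32k)$.

Summing the increments yields $N=\Lambda^2-\Lambda_0^2+\varrho$, where $\varrho=\sum_{k=1}^{\lceil N/2\rceil}2h_k^2$. Substituting $\Lambda_0=1+(1-R^2/D^2)\Lambda$ and $\Lambda=G^2D^2/\varepsilon_N^2$, we obtain \eqref{eq:count}. If $R=D$, then $\Lambda_0=1$, so $8(N+1)/9\leq\Lambda^2\leq N+1$.
\end{proof}

For example, if $R=D$, then $\varepsilon_2=\sqrt{3/5}\,GD$, $\varepsilon_3\approx0.7231\,GD$ and $\varepsilon_4\approx0.6807\,GD$.

\section{Subgradient-FW method}\label{sec:method}

We first define the coefficients of the method. Let $m:=(N+1)/2$, which need not be an integer. Set $d_0=d_{N+1}:=0$ and $d_k:=\sqrt{q_{\min\{k,N+1-k\}}}$ for $1\leq k\leq N$. For $0\leq k\leq N+1$, put
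\begin{equation}\label{eq:theta}
c_k:=\sqrt{1+d_k^2}-d_k,\qquad \theta_k:=\frac{d_k}{c_k+d_k},\qquad \tau_k:=1-\theta_k=\frac{c_k}{c_k+d_k}.
\end{equation}
Thus $\theta_0=\theta_{N+1}=0$, and $0<\theta_k<1$ otherwise. Define pairs $(U_k,W_k)$, $0\leq k\leq N+1$, by $U_0=1$ and
\begin{gather}
W_k=\theta_kU_k\quad(k<m),\qquad W_k=U_k\quad(k=m),\qquad U_k=\theta_kW_k\quad(k>m),\label{eq:ratio}\\
U_k+\theta_k^2W_k=W_{k+1}+\theta_{k+1}^2U_{k+1},\qquad k=0,\ldots,N.\label{eq:link}
\end{gather}
These equations determine the pairs one after another. All entries are positive except $W_0=U_{N+1}=0$. Using \eqref{eq:link}, define
\begin{equation}\label{eq:omega}
\omega_k:=U_k-\theta_{k+1}^2U_{k+1}=W_{k+1}-\theta_k^2W_k\quad(0\leq k\leq N),\qquad S:=\sum_{k=0}^N\omega_k .
\end{equation}
Finally, for $0\leq k\leq N+1$, let
\begin{equation}\label{eq:ab}
\alpha_k:=\tau_k(U_k-\theta_kW_k),\qquad \beta_k:=\tau_k(W_k-\theta_kU_k).
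\end{equation}
We call $(i,j)$ a \emph{crossing pair} if $1\leq i\leq m\leq j\leq N$ and $i<j$.

\begin{lemma}\label{le:coef}
We have $\omega_k=\omega_{N-k}>0$ for $0\leq k\leq N$. There are numbers $\pi_{ij}\geq0$, $0\leq i<j\leq N+1$, which vanish unless $(i,j)$ is a crossing pair or $(0,N+1)$, such that
\begin{equation}\label{eq:marg}
\sum_{j>k}\pi_{kj}=\alpha_k,\qquad\sum_{i<k}\pi_{ik}=\beta_k,\qquad k=0,\ldots,N+1.
\end{equation}
\end{lemma}

\begin{proof}
By \eqref{eq:ratio}, $U_k\geq\theta_kW_k$ and $W_k\geq\theta_kU_k$ for all $k$. Hence
\begin{equation}\label{eq:2omega}
2\omega_k=(U_k-\theta_k^2W_k)+(W_{k+1}-\theta_{k+1}^2U_{k+1})\geq \tau_kU_k+\tau_{k+1}W_{k+1}>0.
\end{equation}
The solutions of the homogeneous system \eqref{eq:ratio}--\eqref{eq:link} form a line. The reflection $(U_k,W_k)\mapsto(W_{N+1-k},U_{N+1-k})$ preserves this system and the positive number $\sum_k(U_k+W_k)$. Therefore $W_k=U_{N+1-k}$, which gives $\omega_k=\omega_{N-k}$ and $\beta_k=\alpha_{N+1-k}$. Also, $\alpha_k>0$ for $k\leq m$ and $\alpha_k=0$ for $k>m$.

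Let $A:=\sum_{1\leq i<m}\alpha_i=\sum_{m<j\leq N}\beta_j$, which is positive since $N\geq2$. If $m$ is not an integer, put $\alpha_m:=0$. If $m$ is an integer, then $\theta_{m-1}\leq\theta_m$, and \eqref{eq:link} gives $(1+\theta_m^2)U_m=(1+\theta_{m-1}^3)U_{m-1}$. Hence $U_m\leq U_{m-1}$ and
$$
\alpha_m=\tau_m^2U_m\leq\tau_{m-1}(1-\theta_{m-1}^2)U_{m-1}=\alpha_{m-1}\leq A.
$$
For $1\leq i<m<j\leq N$, define
\begin{equation}\label{eq:pi}
\pi_{0,N+1}:=\alpha_0,\qquad \pi_{ij}:=\frac{(A-\alpha_m)\alpha_i\beta_j}{A^2},\qquad \pi_{im}:=\frac{\alpha_m\alpha_i}{A},\qquad\pi_{mj}:=\frac{\alpha_m\beta_j}{A},
\end{equation}
omitting the last two formulas if $m$ is not an integer. Set all other entries to zero. These numbers are nonnegative, and summing them gives \eqref{eq:marg}.
\end{proof}

From now on, $\pi_{ij}$ is given by \eqref{eq:pi}. As in \cite{AFP}, the method may use $\epsilon_k$-subgradients, where $\epsilon_k\geq0$.

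\medskip
\begin{algorithm}[H]
\begin{description}
\item[Step 0.] Set $t:=D/(G\sqrt\Lambda)$, $v_0=y_0:=x_0$ and $k=0$.
\item[Step 1.] If $k=N$, return $\bar x:=S^{-1}\sum_{j=0}^N\omega_jx_j$ and {\bf stop}. Otherwise, take $s_k\in\partial_{\epsilon_k}f(x_k)$ and set
\begin{equation}\label{eq:w}
w_k:=\frac{\theta_k^2W_k\,y_k+\omega_k(x_k-ts_k)}{W_{k+1}}.
\end{equation}
\item[Step 2.] Set $k\gets k+1$. Call the LO oracle to obtain $v_k\in\arg\min_{v\in C}\ip{g_k}{v}$, where
\begin{equation}\label{eq:g}
g_k:=\tau_kW_k(x_{k-1}-w_{k-1})+\sum_{i<k}\pi_{ik}(v_i-x_{k-1}).
\end{equation}
\item[Step 3.] Compute the following two points and go to {\bf Step 1}:
\begin{equation}\label{eq:x}
x_k:=\theta_kx_{k-1}+\tau_kv_k,\qquad y_k:=\frac{w_{k-1}-\tau_kv_k}{\theta_k}.
\end{equation}
\end{description}
\caption{Subgradient-FW method}\label{alg}
\end{algorithm}
\medskip

Each $x_k$ is a convex combination of points of $C$, so the method is feasible. It uses $N$ subgradients, $N$ LO calls and no function values. For $k<m$, the sum in \eqref{eq:g} vanishes, and $x_k$ results from one Frank--Wolfe step for projecting the target $w_{k-1}$ onto $C$. The target is then moved away from $v_k$ and averaged with the subgradient step $x_k-ts_k$. For $k\geq m$, the sum in \eqref{eq:g} steers the oracle away from the points found in the first half of the run. By \eqref{eq:pi}, $\sum_{i<k}\pi_{ik}v_i$ is $\beta_k$ times a fixed vector for $m<k\leq N$. Hence a constant number of stored vectors suffices.

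\section{Analysis of the Subgradient-FW method}\label{sec:an}

We begin with the inequality on which the analysis rests. It is purely algebraic, so the vectors $v_k$ and $s_k$ need not come from the oracles.

\begin{lemma}\label{le:main}
Let $t>0$, and let $v_0,\ldots,v_{N+1}$ and $s_0,\ldots,s_N$ be arbitrary vectors. Put $x_0=y_0:=v_0$ and $z:=v_{N+1}$. Define $w_k,g_k,x_k,y_k$ up to $k=N$ by \eqref{eq:w}--\eqref{eq:x}. Then
\begin{equation}\label{eq:main}
\sum_{k=0}^N\omega_k\big(2t\ip{s_k}{x_k-z}-t^2\|s_k\|^2\big)\leq\sum_{i<j}\pi_{ij}\|v_i-v_j\|^2+2\sum_{k=1}^N\ip{g_k}{v_k-z}.
\end{equation}
Equality holds if $w_N=z$ and $y_k=x_k-ts_k$ for $k=1,\ldots,N$.
\end{lemma}

\begin{proof}
A common translation of the $v_k$ translates $x_k,y_k,w_k$ and leaves $g_k$ unchanged. Thus we may assume $z=0$. For $0\leq k\leq N$, set
$$
\Psi_k:=W_{k+1}\|w_k\|^2+\theta_{k+1}^2U_{k+1}\|x_k\|^2,\qquad E_k:=\omega_k\big(\|x_k\|^2-\|x_k-ts_k\|^2\big).
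$$
The left side of \eqref{eq:main} is $\sum_kE_k$. Since $W_1=\omega_0$ and $w_0=x_0-ts_0$, \eqref{eq:omega} gives
$$
\Psi_0+E_0=U_0\|v_0\|^2=(\alpha_0+\beta_0)\|v_0\|^2 .
$$
Let $k\geq1$. By \eqref{eq:omega}, the right side of \eqref{eq:w} is a convex combination, so
\begin{equation}\label{eq:jensen}
W_{k+1}\|w_k\|^2\leq\theta_k^2W_k\|y_k\|^2+\omega_k\|x_k-ts_k\|^2 .
\end{equation}
Using $\omega_k+\theta_{k+1}^2U_{k+1}=U_k$ and \eqref{eq:x}, we obtain
\begin{align*}
\Psi_k+E_k&\leq W_k\|w_{k-1}-\tau_kv_k\|^2+U_k\|\theta_kx_{k-1}+\tau_kv_k\|^2\\
&=\Psi_{k-1}+2\tau_k\ip{\theta_kU_kx_{k-1}-W_kw_{k-1}}{v_k}+\tau_k^2(U_k+W_k)\|v_k\|^2 .
\end{align*}
On the other hand, \eqref{eq:ab}, \eqref{eq:marg} and \eqref{eq:g} give
$$
\tau_k^2(U_k+W_k)=\alpha_k+\beta_k,\qquad \tau_k(\theta_kU_kx_{k-1}-W_kw_{k-1})=g_k-\sum_{i<k}\pi_{ik}v_i .
$$
Summing over $k$ and recalling that $v_{N+1}=0$, we arrive at
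$$
\Psi_N+\sum_{k=0}^NE_k\leq\sum_{k=0}^{N+1}(\alpha_k+\beta_k)\|v_k\|^2-2\sum_{i<j}\pi_{ij}\ip{v_i}{v_j}+2\sum_{k=1}^N\ip{g_k}{v_k}.
$$
By \eqref{eq:marg}, the first two terms on the right add up to $\sum_{i<j}\pi_{ij}\|v_i-v_j\|^2$. As $\Psi_N=W_{N+1}\|w_N\|^2\geq0$, this proves \eqref{eq:main}. Under the stated equality conditions, $\Psi_N=0$ and \eqref{eq:jensen} is an equality for every $k$.
\end{proof}

\subsection{The extremal chain}

The following configuration is used in both the upper and the lower bound. Let $e_0,\ldots,e_N$ be orthonormal. Starting from $p_{-1}=\hat s_{-1}:=0$, define
\begin{equation}\label{eq:chain}
p_k:=p_{k-1}-c_ke_k,\qquad \hat v_k:=p_{k-1}+d_ke_k,\qquad \hat s_k:=\frac{d_k\hat s_{k-1}+e_k}{c_k+d_k},\qquad k=0,\ldots,N,
\end{equation}
and $\hat v_{N+1}:=p_N$. Note that $\hat v_0=0$. The vectors $p_k,\hat v_k,\hat s_k$ lie in the span of $e_0,\ldots,e_k$. For $l>k$, the vector $\hat v_l-p_k$ lies in the span of $e_{k+1},\ldots,e_N$.

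\begin{lemma}\label{le:chain}
The following statements hold.
\begin{itemize}
\item[(i)] $\|\hat s_k\|=1$. Moreover, $\ip{\hat s_k}{\hat v_l}=0$ for $l\leq k$, and $\ip{\hat s_k}{\hat v_l}=-1$ for $l>k$.
\item[(ii)] $\|\hat v_i-\hat v_j\|^2\leq\Lambda$ for all $i,j$, with equality for crossing pairs, and $\|\hat v_{N+1}-\hat v_0\|^2=\Lambda R^2/D^2$.
\item[(iii)] $\sum_{i<j}\pi_{ij}\|\hat v_i-\hat v_j\|^2=S$.
\end{itemize}
\end{lemma}

\begin{proof}
(i) We have $\hat s_0=e_0=-p_0$ and $(c_k+d_k)^2=1+d_k^2$. By induction, $\|\hat s_k\|=1$ and $\ip{\hat s_k}{p_k}=(-d_k-c_k)/(c_k+d_k)=-1$. This settles the case $l>k$. Next, $\ip{\hat s_k}{\hat v_k}=(-d_k+d_k)/(c_k+d_k)=0$. For $l<k$, induction gives $\ip{\hat s_k}{\hat v_l}=\theta_k\ip{\hat s_{k-1}}{\hat v_l}=0$.

(ii) For $i<j$, we have $\hat v_j-\hat v_i=-(c_i+d_i)e_i-\sum_{i<k<j}c_ke_k+d_je_j$, where the last term is absent if $j=N+1$. Thus
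$$
\|\hat v_i-\hat v_j\|^2=1+d_i^2+\sum_{i<k<j}c_k^2+d_j^2 .
$$
By \eqref{eq:inc}, $c_k^2=c_{N+1-k}^2=q_k-q_{k-1}$ for $1\leq k\leq m$, so the sum telescopes. For a crossing pair, the result is $\Lambda$. For $1\leq i<j\leq m$, it is $1+q_{j-1}+q_j\leq\Lambda$, and the case $m\leq i<j\leq N$ is symmetric. The same computation applies to the indices $0$ and $N+1$, except that each of them lowers the result by $q_0$, because $d_0=d_{N+1}=0$. In particular, $\|\hat v_{N+1}-\hat v_0\|^2=\Lambda-2q_0=\Lambda R^2/D^2$.

(iii) Apply Lemma~\ref{le:main} with $t=1$, $v_k=\hat v_k$ and $s_k=\hat s_k$. We claim that $w_k=x_k-\hat s_k=p_k$ for all $k$, and $y_k=p_k$ for $k\geq1$. This is clear for $k=0$. Assume it for $k-1$. Since $\theta_kc_k=\tau_kd_k$, we have $p_{k-1}=\theta_kp_k+\tau_k\hat v_k$, and so $y_k=p_k$. Since $c_k+\tau_kd_k=1/(c_k+d_k)$, we also have
$$
x_k=p_{k-1}+\theta_k\hat s_{k-1}+\tau_kd_ke_k=p_k+\theta_k\hat s_{k-1}+(c_k+\tau_kd_k)e_k=p_k+\hat s_k .
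$$
Then \eqref{eq:w} gives $w_k=p_k$, proving the claim. As $p_N=z$, equality holds in \eqref{eq:main}. The vector $g_k$ lies in the span of $e_0,\ldots,e_{k-1}$, which is orthogonal to $\hat v_k-z$. Hence the last sum in \eqref{eq:main} vanishes. By (i), $\ip{\hat s_k}{x_k-z}=1$, so the left side equals $S$.
\end{proof}

\subsection{The upper bound}

\begin{theorem}\label{th:up}
In every dimension and on every instance, the output of Algorithm~\ref{alg} satisfies
$$
f(\bar x)-f^*\leq\varepsilon_N+\frac1S\sum_{k=0}^{N-1}\omega_k\epsilon_k .
$$
In particular, with exact subgradients its error is at most $\varepsilon_N$.
\end{theorem}

\begin{proof}
Take $v_{N+1}=z\in C$ with $\|z-x_0\|\leq R$. By Lemmas~\ref{le:coef} and \ref{le:chain}(ii),
$$
\|v_i-v_j\|^2\leq \frac{D^2}{\Lambda}\|\hat v_i-\hat v_j\|^2\qquad\text{whenever }\pi_{ij}>0 .
$$
The choice of $v_k$ gives $\ip{g_k}{v_k-z}\leq0$. Therefore Lemmas~\ref{le:main} and \ref{le:chain}(iii) yield
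\begin{equation}\label{eq:regret}
\sum_{k=0}^N\omega_k\ip{s_k}{x_k-z}\leq\frac t2\sum_{k=0}^N\omega_k\|s_k\|^2+\frac{D^2S}{2t\Lambda}.
\end{equation}
This holds whichever number $t>0$ and vectors $s_0,\ldots,s_N$ are used.

Now take $z=x_*$, any $s_N\in\partial f(x_N)$, and $\epsilon_N=0$. For $t=D/(G\sqrt\Lambda)$, the right side of \eqref{eq:regret} is at most $S\varepsilon_N$. Since $f(x_k)-f^*\leq\ip{s_k}{x_k-x_*}+\epsilon_k$, the convexity of $f$ completes the proof.
\end{proof}

\subsection{The lower bound for deterministic methods}

We can now prove the main result.

\begin{theorem}\label{th:low}
Let $N\geq2$ and $n\geq2N+1$. For every deterministic feasible method with at most $N$ LO calls, there is an instance with $f^*=-\varepsilon_N$ on which $f(\bar x)=0$. Consequently, the minimax error of these methods is exactly $\varepsilon_N$, and Algorithm~\ref{alg} with exact subgradients attains it.
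\end{theorem}

\begin{proof}
By scaling, assume $G=1$ and $D^2=\Lambda$, so that $\varepsilon_N=1$. For $0\leq k\leq N+1$, let $I_k$ be the instance
$$
C_k:=\conv\{\hat v_0,\ldots,\hat v_k\},\qquad f_k(x):=\max_{0\leq j\leq\min\{k,N\}}\ip{\hat s_j}{x}.
$$
Its oracles return the minimizing $\hat v_l$ and the maximizing $\hat s_j$ of smallest index. Lemma~\ref{le:chain} shows that these are valid instances. Indeed, for $k\leq N$, the function $f_k$ vanishes on $C_k$, so $x_0$ is a solution. On $C_{N+1}$, we have $f_{N+1}\geq\ip{\hat s_0}{\cdot}\geq-1$. This value is attained at $\hat v_{N+1}$, whose norm is $R$.

For $k\leq N$, the instance $I_k$ depends only on $e_0,\ldots,e_k$, so these vectors can be chosen recursively. Take any unit vector $e_0$. Given $e_0,\ldots,e_k$ with $k<N$, run the method on $I_k$. Let $\hat g_{k+1}$ be its $(k+1)$-th LO query, or zero if there is none. Choose a unit vector $e_{k+1}$ orthogonal to $e_0,\ldots,e_k,\hat g_1,\ldots,\hat g_{k+1}$. This is possible because $n\geq2N+1$.

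Suppose that $k\leq N$ and that the runs on $I_k,\ldots,I_{N+1}$ coincide through the $k$-th LO answer. For $k=0$ this is vacuous. By feasibility, all first-order queries in the run on $I_k$ lie in $C_k$. At such a point, $\ip{\hat s_j}{x}\leq0$ for every $j$, with equality for $j\geq k$. Thus $I_k,\ldots,I_{N+1}$ give the same first-order answers, and the runs coincide until the method stops or submits its next LO query.

In the second case, $k<N$ and the query is $\hat g_{k+1}$. It is orthogonal to $e_{k+1},\ldots,e_N$, so $\ip{\hat g_{k+1}}{\hat v_l}=\ip{\hat g_{k+1}}{p_k}$ for all $l>k$. The LO oracles of $I_{k+1},\ldots,I_{N+1}$ therefore return the same point, and the supposition holds for $k+1$.

It follows that the output on $I_{N+1}$ equals the output on some $I_k$ with $k\leq N$. By feasibility it lies in $C_k$, where $f_{N+1}=0$. The last assertion follows from Theorem~\ref{th:up}.
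\end{proof}

\subsection{The lower bound for randomized methods}

A randomized method applies measurable rules to its history and a random seed. We do not assume that it is always feasible. Instead, leaving $C$ counts as a failure.

\begin{theorem}\label{th:rand}
Let $N\geq2$, $T\geq1$ and $\delta\in(0,1)$. The following holds for all $n$ that are sufficiently large in terms of $N,T,\delta$ and $R/D$. For every randomized method with at most $N$ LO calls and $T$ first-order calls, there is an instance on which, with probability at least $1-\delta$, either a first-order query or the output lies outside $C$, or the error is at least $(1-\delta)\varepsilon_N$.
\end{theorem}

\begin{proof}
Normalize as in the previous proof. Let $\zeta>0$ be small. The constants in $O(\cdot)$ depend only on $N$ and $R/D$. Draw a uniformly random orthonormal family $e_0,\ldots,e_N,u_1,\ldots,u_{N+1}$, and put $u_0:=0$. For $0\leq l\leq N+1$, let $B_l$ be the closed ball with center $\hat v_l+\zeta u_l$ and radius $(N+1-l)\zeta^2$. In this proof, set
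$$
C_k:=\conv(B_0\cup\cdots\cup B_k),\qquad f_k(x):=\max\Big\{-1,\ \max_{0\leq j\leq k}\big(\ip{\hat s_j}{x}-j\sqrt\zeta\big)\Big\}.
$$
The first-order oracle returns the gradient of the first active piece. For $g\neq0$, the LO oracle returns the minimizer in the first ball that contains one. For $g=0$, it returns the origin. The problem to be solved is $(f,C):=(f_N,C_{N+1})$. Its optimal value $-1$ is attained at $\hat v_{N+1}+\zeta u_{N+1}$.

Consider first a simulated run. \emph{Stage $k$} is the period after exactly $k$ LO answers. In this stage, first-order queries are answered using $f_k$, and the next LO query is answered using $C_{k+1}$. If the method is undefined on a history or would exceed its budget, we stop it with output $x_0$. Every query or output $y$ in stage $k$ is then a function of the seed and of the $e_l,u_l$ with $l\leq k$. Call the remaining vectors of the family \emph{hidden}. Conditionally on these data, each hidden vector $e$ is uniform on the unit sphere of a subspace of dimension at least $n-2N-1$. By Markov's inequality, the bound
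\begin{equation}\label{eq:good}
|\ip{y}{e}|\leq\zeta^3\|y\|
\end{equation}
fails with probability at most $\zeta^{-6}/(n-2N-1)$. There are at most $(N+1)(T+1)(2N+1)$ pairs $(y,e)$ to consider. For large $n$, \eqref{eq:good} thus holds for all of them with probability at least $1-\delta$. Assume this event.

Let $g\neq0$ be the LO query in stage $k$, and let $l>k+1$. The centers of $B_l$ and $B_{k+1}$ differ by a bounded combination of hidden vectors. Hence, for small $\zeta$,
$$
\min_{B_l}\ip{g}{\cdot}-\min_{B_{k+1}}\ip{g}{\cdot}\geq\big(\zeta^2-O(\zeta^3)\big)\|g\|>0 .
$$
The simulated answer is therefore the true answer for $C$.

Next, let $x\in C$ be a first-order query or the output in stage $k$. Write $x=\sum_l\mu_l(\hat v_l+\zeta u_l)+r$, where the $\mu_l$ are convex weights and $\|r\|=O(\zeta^2)$. Taking the inner product with $u_l$ and using \eqref{eq:good}, we get $\mu_l=O(\zeta)$ for $l>k$. By Lemma~\ref{le:chain}(i), $|\ip{\hat s_j}{x}|=O(\zeta)$ for all $j\geq k$. For small $\zeta$, the pieces with $j>k$ are thus strictly below the piece $k$ at $x$. The simulated answer is again the true one, and $f(x)\geq-O(\sqrt\zeta)$.

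Consequently, on this event the true run coincides with the simulated run until a first-order query leaves $C$. If none does and the output is in $C$, the error is at least $1-O(\sqrt\zeta)$.

Finally, $C$ has diameter at most $D+O(\zeta)$, and there is a solution of norm at most $R+\zeta$. Replace $(f,C)$ by $(\kappa f(\cdot/\kappa),\kappa C)$, with $\kappa=1-O(\zeta)$ chosen so that the result is a valid instance. The argument above applies to arbitrary methods, so it is unaffected, apart from a factor $\kappa$ in the error. Choose first $\zeta$ small and then $n$ large. By averaging, some fixed orthonormal family gives the required instance.
\end{proof}

\section{Consequences}\label{sec:cons}

\subsection{The Subgradient-InexP method}

An iteration of the method in \cite{AFP} sets $z_k:=x_k-t_ks_k$ and applies the Frank--Wolfe algorithm with exact line search to $\psi(w):=\frac12\|w-z_k\|^2$, starting at $x_k$. The next iterate $x_{k+1}$ is the first inner iterate $w$ whose gap $\max_{x\in C}\ip{z_k-w}{x-w}$ is within a prescribed tolerance. When stopped after $N$ LO calls, this is a feasible method. So is any variant with another LO-based inner solver that returns feasible points.

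\begin{remark}
Theorem~\ref{th:low} also covers Polyak's stepsize, although this rule uses $f^*$. Run the method with the number $-\varepsilon_N$ in place of $f^*$, stopping if the stepsize is undefined or not positive. The resulting method is feasible on every instance, and on the hard instance this number is the true optimal value.
\end{remark}

For comparison, we combine \cite[Lemma~4]{AFP} with the usual count of Frank--Wolfe steps; similar counts appear in \cite{Agg,TJNO}.

\begin{proposition}\label{pr:afp}
Let $0<\varepsilon\leq GR$ and $0<b<2/3$. Run the Subgradient-InexP method with exact subgradients, stepsize $t_k=b[f(x_k)-f^*]/\|s_k\|^2$ and tolerance $\|z_k-x_k\|^2$. The number of LO calls made before an iterate with error at most $\varepsilon$ is obtained does not exceed
$$
\frac{G^2R^2}{b(2-3b)\varepsilon^2}\left(1+\frac{G^2D^2}{b^2\varepsilon^2}\right).
$$
\end{proposition}

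\begin{proof}
Suppose $f(x_k)-f^*>\varepsilon$, and put $h:=\|z_k-x_k\|>b\varepsilon/G$. The stopping test gives $\|x_{k+1}-x_*\|^2\leq\|z_k-x_*\|^2+2h^2$. Hence
$$
\|x_{k+1}-x_*\|^2\leq\|x_k-x_*\|^2+3h^2-2t_k[f(x_k)-f^*]\leq\|x_k-x_*\|^2-b(2-3b)\frac{\varepsilon^2}{G^2}.
$$
The first factor in the statement therefore bounds the number of such iterations. In each of them, $\psi$ starts at $h^2/2$. Every failed test has gap larger than $h^2$, so the ensuing line search decreases $\psi$ by at least $\min\{h^2/2,\,h^4/(2D^2)\}$. Thus at most $\max\{1,D^2/h^2\}\leq G^2D^2/(b\varepsilon)^2$ tests fail, and one more call is needed for the successful test.
\end{proof}

For $b=1/2$, the leading term is $16G^4R^2D^2/\varepsilon^4$, which corresponds to the error $(2+o(1))G\sqrt{RD}\,N^{-1/4}$. The rule stated in \cite{AFP} requires $b<1/3$ for this tolerance, and the constant tends to $27$ as $b\uparrow1/3$. By \eqref{eq:count} and Theorem~\ref{th:low}, the best constant attainable by a deterministic feasible method in high dimension is $2-R^2/D^2$. We do not claim that Proposition~\ref{pr:afp} is sharp for the Subgradient-InexP method itself.

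\subsection{Online learning}

Consider the model of \cite{Sinha}. A deterministic learner knows $T,G,D$ and a point $x_0$ of a compact convex set $C$ of diameter at most $D$. It plays $x_0,\ldots,x_{T-1}$, which must lie in $C$ on every instance. After playing $x_k$, it observes a vector $\ell_k$ with $\|\ell_k\|\leq G$ and may make one LO call. Its regret is $\max_{z\in C}\sum_{k<T}\ip{\ell_k}{x_k-z}$. Let $\mathcal R_T$ be the minimax regret in dimension $n$.

\begin{corollary}
If $T\geq3$ and $n\geq2T-1$, then $GDT^{3/4}\leq\mathcal R_T\leq(1+o(1))GDT^{3/4}$, where the $o(1)$ term depends only on $T$.
\end{corollary}

\begin{proof}
Take $N=T-1$ and $R=D$. Feeding a learner with subgradients at its own plays and returning the average play gives a feasible method whose error is at most the regret divided by $T$. Theorem~\ref{th:low} and Proposition~\ref{pr:q} give $\mathcal R_T\geq T\varepsilon_N\geq GDT^{3/4}$.

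For the upper bound, run Algorithm~\ref{alg} with $s_k=\ell_k/\omega_k$ and with the value of $t$ that minimizes the resulting bound in \eqref{eq:regret}. The regret is at most
$$
\varepsilon_N\Big(\sum_{k=0}^N\omega_k\Big)^{1/2}\Big(\sum_{k=0}^N\omega_k^{-1}\Big)^{1/2}.
$$
By \eqref{eq:count}, it remains to show that the product of the two sums is $(1+o(1))T^2$.

Since $q_0=0$, the numbers $\theta_k$ and $U_k$ with $k<m$ do not depend on $N$, so we may regard them as infinite sequences. By \eqref{eq:inc} and \eqref{eq:theta},
$$
\tau_k\leq1-\theta_k^2=\frac1{1+q_k}=O(k^{-1/2}),\qquad \frac{1-\theta_k^2}{1-\theta_{k-1}^2}=1-\tau_k^2=\theta_k(1+\tau_k).
$$
In particular, $\theta_k-\theta_{k-1}=O(k^{-3/2})$. By \eqref{eq:ratio}--\eqref{eq:link}, $\theta_k(1+\theta_k)U_k=(1+\theta_{k-1}^3)U_{k-1}$. Hence the positive numbers $\xi_k:=(1-\theta_k^2)U_k$ satisfy
$$
\frac{\xi_k}{\xi_{k-1}}=\frac{(1+\tau_k)(1+\theta_{k-1}^3)}{1+\theta_k}=1+\tau_k^3+O(k^{-3/2})=1+O(k^{-3/2}).
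$$
Thus $\xi_k$ converges to some $\xi\in(0,\infty)$. For $k+1<m$, \eqref{eq:2omega} reads
$$
2\omega_k=(1-\theta_k^3)U_k+\theta_{k+1}\tau_{k+1}U_{k+1},
$$
which does not depend on $N$ and tends to $3\xi/2+\xi/2=2\xi$. The symmetry $\omega_{N-k}=\omega_k$ covers all other indices except the one or two with $m-1\leq k\leq m$. By \eqref{eq:2omega}, those weights tend to $3\xi/2$ along even $N$ and to $5\xi/4$ along odd $N$. Therefore the two sums are $(1+o(1))T\xi$ and $(1+o(1))T/\xi$.
\end{proof}

\section{Conclusions}\label{sec:concl}

In dimension at least $2N+1$, the number $\varepsilon_N$ is the exact limit for deterministic methods that stay feasible and access the constraint set through $N\geq 2$ linear optimizations. The Subgradient-InexP method comes within a constant factor of this limit, and Algorithm~\ref{alg} reaches it. Algorithm~\ref{alg} needs $N,G,R,D$ in advance and uses $N$ subgradients, whereas the method in Proposition~\ref{pr:afp} reaches the same order of accuracy with $O(\sqrt N)$ subgradients. Finding the exact minimax error when both oracles have limited budgets, and finding a method that attains the leading constant without knowing the horizon, are questions that we leave open.

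\end{document}
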